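# A Short Proof of Efficient Stabilization for Matching Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The matching game on a graph has a non-empty core exactly when the gap $d$ between the fractional matching number and the matching number is zero. For unweighted graphs, Ito, Kakimura, Kamiyama, Kobayashi, and Okamoto determined how many modifications are needed to close this gap: $2d$ vertex removals, $2d$ vertex additions, or, whenever adding edges can succeed, $\lceil d\rceil$ edge additions. They also showed that optimal modifications can be found in polynomial time. We give a short proof of these results from linear programming duality and Hall's theorem. It needs neither the Gallai–Edmonds structure theorem nor any analysis of odd cycles. The same tools give a short proof of the theorem of Koh and Sanità that a smallest stabilizing set of vertices to remove from an edge-weighted graph can be found in polynomial time.

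## 1. INTRODUCTION

Many markets consist of players who can earn something only in pairs. In a *matching game*, the players are the vertices of a graph, and a coalition is worth the size of a largest matching among its members. The *core* consists of the divisions of the total worth that pay every coalition at least its own worth. It can be empty: three mutually adjacent players earn one unit in total, and however they divide it, some two of them would do better alone.

A graph is called *stable* if its game has a non-empty core. Stable graphs are also those on which network bargaining has a stable outcome [3, 13]. By a theorem of Deng, Ibaraki, and Nagamochi [7], a graph $G$ is stable if and only if the gap $d(G)$ between its fractional matching number and its matching number is zero.

A *stabilizer* is a modification that makes a graph stable. Four kinds have been studied, each with the aim of minimizing the number of operations.

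**Edge removal:** An operation deletes an edge.

**Edge addition:** An operation joins two non-adjacent vertices.

**Vertex removal:** An operation deletes a vertex together with its edges.

**Vertex addition:** An operation creates a vertex with any chosen set of neighbors.

Bock et al. [5] showed that the first problem is **NP**-hard. The main theorem of Ito et al. [12] solves the other three in polynomial time. Vertex removal was solved independently by Ahmadian, Hosseinzadeh, and Sanità [1].

### Our Results.

We reprove the main theorem of [12] in full, including the exact optima, the existence criterion for edge addition, and the polynomial-time algorithms. Table 1 lists the statements. The **NP**-hardness results of [12], in which operations have individual costs, are not treated here.

**Table 1: Minimum stabilizers of an unweighted graph $G$ with $n$ vertices and fractional matching number $\nu_f(G)$.**

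| Operation | Minimum size | Here | In [12] |
|---|---|---|---|
| Edge addition | none exists if $n$ is odd and $\nu_f(G)=n/2$; otherwise $\lceil d(G)\rceil$ | Section 3 | Theorems 1–3 |
| Vertex removal | $2d(G)$ | Section 4 | Theorems 4, 5 |
| Vertex addition | $2d(G)$ | Section 5 | Theorem 6 |

The proof rests on one formula. Take *any* minimum fractional vertex cover, and let $R$ be the set of vertices with value $1/2$. Then a maximum matching of the subgraph induced by $R$ misses exactly $2d(G)$ vertices of $R$. All three stabilizers are built on these vertices.

The freedom to choose the cover gives the lower bounds for the two vertex problems. If deleting a vertex changes the fractional matching number by an integer, then the same set $R$ can be used before and after the deletion, so the gap does not change. Otherwise the gap changes by exactly $1/2$.

Section 6, which is not needed for the main theorem, applies the same tools to vertex removal in graphs with edge weights.

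### Relation to Earlier Proofs.

Ito et al. [12] start from the Gallai–Edmonds structure theorem and the Tutte–Berge formula. They choose a maximum matching that covers as many singleton components of the decomposition as possible, and turn it into an optimal fractional matching using alternating odd cycles. Their lower bound for vertex removal (Lemma 3 there) is a case analysis of how an alternating path meets these cycles. Vertex addition uses a separate lemma (Lemma 4 there).

Other proofs for vertex removal bound the optimum by the least number of odd cycles in a basic optimal fractional matching, a quantity studied by Balas [2]. Ahmadian et al. [1] establish this bound through the structure of maximum matchings. Koh and Sanità [15] extend it to edge weights, and develop an algorithm that minimizes the number of odd cycles. Sanità and Verberk [17] simplify that lower bound and extend it to vertex capacities, using adjacency and circuits of the fractional matching polytope.

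In the present proof, Proposition 1 and Lemma 1 take the place of this structure theory, and each is proved in a few lines. A non-bipartite matching algorithm is needed only for the running time. We keep from [12] the plan of bounding the change in the gap one vertex at a time, the lower bound for edge addition, and the three constructions: pairing exposed vertices, deleting them, and attaching leaves to them. Our contribution is the way these vertices are found and the proof of Lemma 1.

### Relation to Vertex Cover.

Splitting a graph according to a minimum fractional vertex cover is due to Nemhauser and Trotter [16], and Proposition 1 is essentially known in work on data reduction. For half-integral covers, its formula for the matching number is the crown rule for matchings; see Koana et al. [14, Lemma 2.3 and the proof of Lemma 2.5]. Garg and Philip [10] also use this splitting together with both matching numbers. We include a full proof, which does not assume half-integrality.

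## 2. PRELIMINARIES

### Matchings and Covers.

Let $G=(V,E)$ be a finite simple graph with $n$ vertices. We write $\delta(v)$ for the set of edges at $v$, $N(T)$ for the set of vertices outside $T$ with a neighbor in $T$, and $G[T]$ for the subgraph induced by $T$. For a vector $z$ and a set $T$ of indices, $z(T)$ is the sum of the corresponding entries.

A matching *covers* the ends of its edges and *exposes* all other vertices. The largest size of a matching is $\nu(G)$. For disjoint vertex sets $S$ and $I$, a *matching of $S$ into $I$* consists of $|S|$ disjoint edges between $S$ and $I$.

A *fractional matching* is a vector $x\in\mathbb R_{\ge0}^E$ with $x(\delta(v))\le1$ for every vertex $v$. It *saturates* $v$ if equality holds, and its *support* is the set of edges on which it is positive. The maximum of $x(E)$ is $\nu_f(G)$, so $\nu(G)\le\nu_f(G)\le n/2$. We put
$$d(G):=\nu_f(G)-\nu(G),$$
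and take $d(G)=0$ as the definition of stability.

A *cover* (that is, a fractional vertex cover) is a vector $y\in\mathbb R_{\ge0}^V$ with $y(u)+y(v)\ge1$ for every edge $uv$. The edge is *tight* if equality holds. The *value* of $y$ is $y(V)$, and a cover of minimum value is *optimal*.

We use two textbook facts.

**(a) Duality and complementary slackness** [18]. An optimal cover has value $\nu_f(G)$. In particular, a graph with a matching $M$ and a cover of value $|M|$ is stable. If $x$ is a maximum fractional matching and $y$ is an optimal cover, then every edge in the support of $x$ is tight, and $x$ saturates every vertex $v$ with $y(v)>0$.

**(b) Hall's theorem** [11]. Let $S$ and $I$ be disjoint vertex sets. If every $T\subseteq S$ has at least $|T|$ neighbors in $I$, then there is a matching of $S$ into $I$.

We apply (b) when a fractional matching $x$ saturates $S$ and every support edge at $S$ leads to $I$. Each $T\subseteq S$ then sends $|T|$ units to $I$, and no vertex receives more than one unit. Hence the support of $x$ contains a matching of $S$ into $I$.

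### A Formula for the Gap.

**PROPOSITION 1.** *Let $y$ be any optimal cover of $G$, and define*
$$S=\{v\mid y(v)>\tfrac12\},\qquad R=\{v\mid y(v)=\tfrac12\},\qquad I=\{v\mid y(v)<\tfrac12\}.$$
*Then there is a matching of $S$ into $I$, and*
$$\nu_f(G)=|S|+\tfrac12|R|,\qquad \nu(G)=|S|+\nu(G[R]).$$
*In particular, $2\nu_f(G)$ is an integer, and*
$$2d(G)=|R|-2\nu(G[R]).\tag{1}$$

**PROOF.** Let $x$ be a maximum fractional matching. By (a), it saturates $S\cup R$, and each support edge is tight, so it either joins $S$ to $I$ or lies inside $R$. The edges of the first kind carry $|S|$ in total, and those of the second kind carry $|R|/2$. This gives the formula for $\nu_f(G)$.

By (b), there is a matching of $S$ into $I$. Adding a maximum matching of $G[R]$ gives a matching of size $|S|+\nu(G[R])$. No matching is larger, because $y$ is a cover and so every edge meets $S$ or lies inside $R$. □

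All three algorithms begin with the following procedure.

**Common procedure**

**Step 1.** Compute an optimal cover $y$ and its sets $S,R,I$.

**Step 2.** Let $M$ be the union of a matching of $S$ into $I$ and a maximum matching of $G[R]$.

**Step 3.** Let $X$ be the set of vertices of $R$ exposed by $M$.

This takes polynomial time, by linear programming [18] and Edmonds' matching algorithm [8]. Proposition 1 gives
$$|M|=\nu(G),\qquad |X|=2d(G),\qquad y(V)=|M|+\tfrac12|X|,\qquad y=\tfrac12\ \text{on }X.\tag{2}$$
The proofs of Theorems 1–3 refer to these $y$, $M$, and $X$.

## 3. EDGE ADDITION

An *edge-addition stabilizer* is a set $F$ of non-edges of $G$ such that $G+F=(V,E\cup F)$ is stable.

**THEOREM 1.** *If $n$ is odd and $\nu_f(G)=n/2$, then no edge-addition stabilizer exists. In every other case one exists, and the minimum size is $\lceil d(G)\rceil$. Deciding existence and finding a minimum one take polynomial time.*

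**PROOF.** Since $2\nu_f(G)$ is an integer not exceeding $n$, the exceptional case is exactly the case $\nu_f(G)>\lfloor n/2\rfloor$. Every stabilizer $F$ satisfies
$$\nu_f(G)\le\nu_f(G+F)=\nu(G+F)\le\min\{\lfloor n/2\rfloor,\ \nu(G)+|F|\}.$$
So none exists in the exceptional case, and $|F|\ge\lceil d(G)\rceil$ always.

Now assume $\nu_f(G)\le\lfloor n/2\rfloor$. If $|X|$ is even, let $F$ be any partition of $X$ into pairs. If $|X|$ is odd, then $2|M|+|X|=2\nu_f(G)$ is odd and at most $2\lfloor n/2\rfloor$, hence less than $n$. Thus $M$ exposes some vertex $s\notin X$. Raise $y(s)$ by $1/2$, and let $F$ be any partition of $X\cup\{s\}$ into pairs.

In both cases $|F|=\lceil d(G)\rceil$, and the pairs are non-edges because $M$ is maximum. By (2), the resulting $y$ is a cover of $G+F$ of value $|M|+|F|$. This is the size of the matching $M\cup F$, so $G+F$ is stable. Both the test and the construction take polynomial time. □

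Ito et al. write the condition $\nu_f(G)=n/2$ in a different form. Let $B$ be the set of vertices exposed by at least one maximum matching, let $B_1$ be the set of isolated vertices of $G[B]$, and let $A=N(B)$. Their condition $\nu(G[B_1,A])=|B_1|$ says that there is a matching of $B_1$ into $A$. The next proposition serves only to recover that wording.

**PROPOSITION 2.** *There is a matching of $B_1$ into $A$ if and only if $\nu_f(G)=n/2$.*

**PROOF.** If $\nu_f(G)=n/2$, then some fractional matching saturates every vertex. All edges at $B_1$ lead to $A$, so (b) applies.

Conversely, suppose that a matching covers $B_1$. A non-maximum matching has an augmenting path [4], and augmenting keeps covered vertices covered. So some maximum matching $M'$ covers $B_1$.

Take $S,R,I$ as in Proposition 1. A matching that exposes a vertex of $S$ has at most $|S|-1+\nu(G[R])$ edges, so $S\cap B=\emptyset$. All edges at $I$ lead to $S$, and therefore $I\cap B\subseteq B_1$. It follows that $M'$ covers all of $I$ and matches it into $S$. Hence $|I|\le|S|$, and $2\nu_f(G)=2|S|+|R|\ge n$. □

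## 4. VERTEX REMOVAL

A *vertex-removal stabilizer* is a set $Z\subseteq V$ such that $G-Z$ is stable.

**THEOREM 2.** *A smallest vertex-removal stabilizer has $2d(G)$ vertices, and one can be found in polynomial time.*

The following lemma gives the lower bounds in both this section and the next.

**LEMMA 1.** *For every graph $G$ and every vertex $v$ of $G$,*
$$|d(G)-d(G-v)|\le\tfrac12.$$

**PROOF.** Put $t=\nu_f(G)-\nu_f(G-v)$. A cover of $G$ restricts to a cover of $G-v$, and a cover of $G-v$ extends to a cover of $G$ by giving $v$ the value $1$. Hence $0\le t\le1$, and $t\in\{0,\frac12,1\}$ by Proposition 1.

If $t=\frac12$, the claim holds because $\nu(G)-\nu(G-v)\in\{0,1\}$.

If $t=0$, an optimal cover of $G$ must vanish at $v$ and restrict to an optimal cover of $G-v$. If $t=1$, the extension of an optimal cover of $G-v$ is optimal for $G$. In either case, $G$ and $G-v$ have optimal covers with the same set $R$, which avoids $v$. Then (1) gives $d(G)=d(G-v)$. □

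**PROOF OF THEOREM 2.** By Lemma 1, at least $2d(G)$ removals are needed to bring the gap to zero. By (2), the restriction of $y$ to $G-X$ is a cover of value $|M|$, and $M$ is a matching of $G-X$. So the set $X$ found by the common procedure is a stabilizer of size $2d(G)$. □

## 5. VERTEX ADDITION

A *vertex-addition stabilizer* is specified by a stable graph $H$ that contains $G$ as an induced subgraph. Its size is the number of new vertices. As noted in [12], the number of new edges can be minimized at the same time.

**THEOREM 3.** *Every vertex-addition stabilizer has at least $2d(G)$ new vertices and at least $2d(G)$ new edges. One that attains both bounds can be found in polynomial time.*

**PROOF.** Given a stabilizer $H$, choose a new end vertex of each new edge, and let $Z$ be the set of chosen vertices. The graph $H-Z$ is $G$ together with possibly some isolated vertices, so $d(H-Z)=d(G)$. Since $d(H)=0$, Lemma 1 gives $|Z|\ge2d(G)$. This proves both bounds.

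To attain them, attach a new leaf to each vertex of $X$, and extend $y$ by $1/2$ on the new leaves. By (2), this is a cover of value $|M|+|X|$. The new edges extend $M$ to a matching of that size, so the graph is stable. □

This completes the proof of the main theorem of [12].

## 6. VERTEX REMOVAL WITH EDGE WEIGHTS

Now give each edge $uv$ a rational weight $w(uv)\ge0$. Let $\nu$ and $\nu_f$ denote maximum weights, and require a cover to satisfy $y(u)+y(v)\ge w(uv)$. Stability and tightness are defined as before, and (a) holds with $w(M)$ in place of $|M|$. We still minimize the *number* of removed vertices.

Koh and Sanità [15] solved this problem in polynomial time, and their algorithm also works with tight edges. We reprove polynomial-time solvability, but not their further guarantee that two thirds of the matching weight is preserved. Where Proposition 1 compares an optimal cover with the constant $1/2$, we now compare it with a second cover. Such comparisons are familiar from two-sided markets [6].

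**THEOREM 4.** *Let $y$ be any optimal cover of $(G,w)$. For a matching $M$ of $y$-tight edges, let $X_M$ be the set of vertices $v$ that are exposed by $M$ and have $y(v)>0$. If $M$ minimizes $|X_M|$, then $X_M$ is a smallest vertex-removal stabilizer. Such an $M$ can be found in polynomial time.*

**PROOF.** Every $X_M$ is a stabilizer, since $y(V\setminus X_M)=w(M)$. To minimize $|X_M|$, give each tight edge a profit equal to the number of its ends with $y>0$, and find a matching of tight edges with maximum profit. This takes polynomial time [9].

Let $Z$ be any stabilizer. We construct a matching $L$ of $y$-tight edges with $|X_L|\le|Z|$. Take a maximum-weight matching $M'$ and an optimal cover $y'$ of $G-Z$. Since $G-Z$ is stable, (a) shows that $M'$ is $y'$-tight and covers every vertex with $y'>0$. Partition $V\setminus Z$ into
$$S=\{v\mid y(v)>y'(v)\},\quad R=\{v\mid y(v)=y'(v)\},\quad I=\{v\mid y(v)<y'(v)\}.$$

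On $S$ we have $y>0$, and a $y$-tight edge at $S$ leads to $I\cup Z$, since otherwise $y'$ would violate its constraint. By (a) and (b), there is a $y$-tight matching of $S$ into $I\cup Z$. Likewise, $y'>0$ on $I$, and a $y'$-tight edge of $G-Z$ at $I$ leads to $S$. Hence $M'$ matches $I$ into $S$.

Let $L$ consist of the $y$-tight matching of $S$ into $I\cup Z$ and the edges of $M'$ inside $R$, which are also $y$-tight. Then $L$ covers $S$ and exposes $|I|+|Z|-|S|$ vertices of $I\cup Z$. Each vertex of $X_L\cap R$ is matched by $M'$ to a vertex outside $R$, which must be one of the $|S|-|I|$ vertices of $S$ that $M'$ does not match to $I$. Adding the two counts gives $|X_L|\le|Z|$. □

## REFERENCES

[1] S. Ahmadian, H. Hosseinzadeh, and L. Sanità. Stabilizing network bargaining games by blocking players. *Mathematical Programming*, 172:249–275, 2018.

[2] E. Balas. Integer and fractional matchings. *Annals of Discrete Mathematics*, 11:1–13, 1981.

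[3] M. Bateni, M. Hajiaghayi, N. Immorlica, and H. Mahini. The cooperative game theory foundations of network bargaining games. In *Proceedings of ICALP 2010*, pages 67–78, 2010.

[4] C. Berge. Two theorems in graph theory. *Proceedings of the National Academy of Sciences*, 43:842–844, 1957.

[5] A. Bock, K. Chandrasekaran, J. Könemann, B. Peis, and L. Sanità. Finding small stabilizers for unstable graphs. *Mathematical Programming*, 154:173–196, 2015.

[6] G. Demange and D. Gale. The strategy structure of two-sided matching markets. *Econometrica*, 53(4):873–888, 1985.

[7] X. Deng, T. Ibaraki, and H. Nagamochi. Algorithmic aspects of the core of combinatorial optimization games. *Mathematics of Operations Research*, 24(3):751–766, 1999.

[8] J. Edmonds. Paths, trees, and flowers. *Canadian Journal of Mathematics*, 17:449–467, 1965.

[9] J. Edmonds. Maximum matching and a polyhedron with 0,1-vertices. *Journal of Research of the National Bureau of Standards*, 69B:125–130, 1965.

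[10] S. Garg and G. Philip. Raising the bar for vertex cover: Fixed-parameter tractability above a higher guarantee. In *Proceedings of SODA 2016*, 2016.

[11] P. Hall. On representatives of subsets. *Journal of the London Mathematical Society*, 10:26–30, 1935.

[12] T. Ito, N. Kakimura, N. Kamiyama, Y. Kobayashi, and Y. Okamoto. Efficient stabilization of cooperative matching games. In *Proceedings of AAMAS 2016*, 2016. Journal version in *Theoretical Computer Science*, 2017. Statement numbers refer to the conference version.

[13] J. M. Kleinberg and É. Tardos. Balanced outcomes in social exchange networks. In *Proceedings of STOC 2008*, pages 295–304, 2008.

[14] T. Koana, V. Korenwein, A. Nichterlein, R. Niedermeier, and P. Zschoche. Data reduction for maximum matching on real-world graphs: Theory and experiments. arXiv:1806.09683.

[15] Z. K. Koh and L. Sanità. Stabilizing weighted graphs. *Mathematics of Operations Research*, 45(4), 2020. arXiv:1709.01982.

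[16] G. L. Nemhauser and L. E. Trotter, Jr. Vertex packings: Structural properties and algorithms. *Mathematical Programming*, 8:232–248, 1975.

[17] L. Sanità and L. Verberk. Capacitated network bargaining games: Stability and structure. arXiv:2311.09904.

[18] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.
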